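# A Square-Root Law for Excitatory Mixing of Multiple Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron that sees several objects responds with some combination of its responses to each. For weighted averaging, this mixing is known to reduce encoding accuracy. Here we determine how well any excitatory mixing rule can do. We consider $N$ circular stimuli and $n$ neurons per stimulus, with fixed unimodal tuning and independent Poisson or Gaussian noise. The rules may be arbitrarily nonlinear, provided that their local weights lie in $[0,1]$ and their outputs stay in the single-stimulus response range. For uniformly random displays, no rule and no decoder has mean squared error below order $1/(n\sqrt N)$. We construct max-pooling neurons, with exponentially many branches, that attain this order when $n\ge C\log^2N$, even if each neuron prefers the same feature value in every object. They outperform unmixed populations by a factor of order $\sqrt N$. If preferences may differ between objects, we also find the exact constant in the limit $N\to\infty$, $n/\log N\to\infty$. The gain is at most a constant for homogeneous rules such as averaging, and also for the worst display when preferences are shared.

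## Introduction

Cortical responses to several objects are often close to a weighted average, or a power mean, of the responses to the individual objects (Britten and Heuer, 1999; Zoccolan et al., 2005). Orhan and Ma (2015) showed that such stimulus mixing can be very costly. In their linear model with non-negative weights, the best choice was not to mix. In their simulations of mixed populations, which had a fixed number of neurons per stimulus, the estimation variance grew with set size. Mixing can also bias the estimates (Keemink et al., 2018). Orhan and Ma further sought the optimal mixing at a single point of stimulus space, given a budget for the squared derivatives of the responses. This leaves open how large a budget a neuron with non-negative weights and a bounded firing rate can sustain across displays, and whether a decoder can use it.

Later studies have shown that conjunctive and random nonlinear tuning can outperform simpler codes (Finkelstein et al., 2018; Johnston et al., 2020; Blanco Malerba et al., 2022). Others have determined when pure or mixed selectivity is preferable in affine autoencoders (Dorrell et al., 2026) and in random threshold networks (Subramaniam et al., 2026). These results concern particular families of codes. To our knowledge, the optimum over all excitatory combinations of given tuning curves has not been determined, even in order of magnitude.

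We show that, when the weights are at most one and the response range is fixed, the best precision per stimulus for uniformly random displays is of order $n\sqrt N$. Here $N$ is the set size and $n\ge C\log^2 N$ is the number of neurons per stimulus. Unmixed populations achieve order $n$, so optimal mixing reverses the set size effect. Fisher information can be a poor guide to decoding error (Bethge et al., 2002; Kim et al., 2020), and we therefore prove both directions for the mean squared error itself, assuming independent noise. The statements are collected in *Results* and proved in *Materials and Methods*.

Two ideas come from the theory of Boolean functions. The lower bound on the error adapts the classical $\sqrt N$ bound on the total influence of a monotone function (O'Donnell, 2014). The construction is a continuous relative of the random monotone function of Talagrand (1996), whose noise sensitivity was established by Mossel and O'Donnell (2003). Monotone functions have also been used as discrete error-correcting codes (Buresh-Oppenheim et al., 2006).

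## Materials and Methods

### The encoding model

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Set size; number of neurons per stimulus |
| $f$, $[a,b]$ | Single-stimulus tuning curve; its range |
| $G$, $\hat G$ | $-f'$ on $[0,\pi]$; its least concave majorant |
| $M$, $w_i$ | Mixing rule; its local weights |
| $J(\mu)$, $L$ | Fisher information about a mean response $\mu$; $\int_a^bJ$ |
| $\mathcal E$ | Mean squared error per stimulus |
| $\kappa$ | Optimal constant (Equation 7) |

*Table 1. Main notation.*

A display $s=(s_1,\dots,s_N)$ consists of $N$ angles. Differences of angles are taken in $(-\pi,\pi]$, and $|\cdot|$ is the Euclidean norm. The tuning curve $f$ is even, $2\pi$-periodic and $C^2$, with $f'<0$ on $(0,\pi)$ and range $[a,b]$, where $a>0$. Von Mises tuning satisfies these assumptions.

There are $nN$ neurons. Each has its own preferred stimuli $\phi_1,\dots,\phi_N$ and its own rule $M$. It receives the inputs $x_i=f(s_i-\phi_i)$ and has mean response $\mu=M(x)$. The preferences are *aligned* if $\phi_1=\dots=\phi_N$ within each neuron, as in Orhan and Ma (2015), and *free* if they are unrestricted. A rule is *admissible* if

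$$
M:[a,b]^N\to[a,b]\ \text{ is Lipschitz},\qquad 0\le w_i:=\partial M/\partial x_i\le1\ \text{ almost everywhere}.\tag{1}
$$

Examples are weighted averages, power means with exponent at least one, the maximum, and the unmixed rule $M(x)=x_i$. The condition $w_i\le1$ prevents a rule from steepening the tuning to any stimulus.

Unless stated otherwise, responses are independent given $s$. Their law $P_\mu$ is Poisson, $\mathcal N(\mu,\mu)$ or $\mathcal N(\mu,\sigma^2)$. Write $\ell_\mu=\partial_\mu\log P_\mu(r)$, $J(\mu)=\mathbb E_\mu\ell_\mu^2$ and $L=\int_a^bJ$. With $\lambda=\log(P_{\mu'}/P_\mu)$, direct calculation in each of the three models gives, uniformly for $\mu,\mu'\in[a,b]$,

$$
\mathbb E_\mu e^{\lambda/2}\le1-c(\mu'-\mu)^2,\qquad |\mathbb E_\mu\lambda|+\mathbb E_\mu\lambda^2\le C(\mu'-\mu)^2,\tag{2}
$$

$$
\mathbb E_{\mu'}\ell_\mu=J(\mu)(\mu'-\mu)+O((\mu'-\mu)^2),\qquad \mathbb E_{\mu'}\ell_\mu^2=J(\mu)+O(|\mu'-\mu|).\tag{3}
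$$

The positive constants $c,C$ may change from line to line. They depend on $f$, the noise model and any fixed parameters of a construction, but never on $n$ or $N$.

The error of a decoder $\hat s$, which knows the population, is $\mathcal E=N^{-1}\mathbb E|\hat s-s|^2$. For uniformly distributed $s$, we denote its infimum over decoders and admissible populations by $\mathcal E_{\rm al}$ for aligned preferences and by $\mathcal E_{\rm free}$ for free preferences. Clearly $\mathcal E_{\rm free}\le\mathcal E_{\rm al}$.

### Derivation of the lower bounds

**From Fisher information to error:** We use a circular form of the van Trees inequality (see Gill and Levit, 1995). Let the $s_i$ be independent, with smooth positive densities whose Fisher information is at most $I_0$. Let $I(s)$ be the Fisher information matrix of the population and put $\bar I=N^{-1}\mathbb E\operatorname{Tr}I(s)$. If $P$ is the joint density of display and responses, integration by parts in $s_i$ gives

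$$
\mathbb E\cos(\hat s_i-s_i)=\mathbb E[\sin(\hat s_i-s_i)\,\partial_{s_i}\log P].
$$

Averaging over $i$ and applying Cauchy–Schwarz yields $1-\mathcal E/2\le\sqrt{\mathcal E(I_0+\bar I)}$. Hence every decoder, biased or not, satisfies

$$
\mathcal E\ge\frac1{1+I_0+\bar I}.\tag{4}
$$

**Uniform displays:** Fix a neuron. Put $\theta_i=|s_i-\phi_i|\in[0,\pi]$, $G=-f'$ and $y(\theta)=\int_a^{\mu(\theta)}J$. Then $0\le y\le L$, and $y$ is non-increasing in each $\theta_i$. Since $w_i\le1$, the neuron's contribution to $I_{ii}$ is

$$
J(\mu)(\partial_i\mu)^2=|\partial_iy|\,|\partial_i\mu|\le-G(\theta_i)\,\partial_iy,\tag{5}
$$

where $\partial_i=\partial/\partial\theta_i$.

Let $\hat G$ be the least concave majorant of $G$ on $[0,\pi]$. It is Lipschitz and vanishes at both ends, so $h=\hat G'$ is bounded, non-increasing and of mean zero. Replace $G$ by $\hat G$ in Equation 5 and integrate by parts. For uniform displays, the neuron's mean contribution to $\operatorname{Tr}I$ is then at most $\mathbb E[y\sum_ih(\theta_i)]$. Therefore

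$$
\bar I\le nLB_N,\qquad B_N=\mathbb E\Big(\sum_{i=1}^Nh(\theta_i)\Big)_+.\tag{6}
$$

Define

$$
\sigma_f^2=\frac1\pi\int_0^\pi\hat G'(\theta)^2\,d\theta,\qquad \kappa=\frac{L\sigma_f}{\sqrt{2\pi}}.\tag{7}
$$

Cauchy–Schwarz gives $B_N\le\sigma_f\sqrt N/2$. The central limit theorem and uniform integrability give $LB_N\sim\kappa\sqrt N$.

**Few neurons:** By Equation 2, the mutual information between display and responses is at most $\sum_k\mathbb E\,\mathrm{KL}(P_{\mu_k}\|P_a)\le CnN$. For uniform displays it is at least $N\log2\pi-\frac N2\log(2\pi e\mathcal E)$, because Gaussians maximize entropy at a given second moment. Thus $\mathcal E\ge ce^{-Cn}$.

**Homogeneous rules:** Suppose that $M(tx)=tM(x)$ whenever both sides are defined. Euler's identity gives $\sum_iw_ix_i=M$, so $\sum_iw_i^2\le\sum_iw_i\le b/a$. A population of such neurons has $\bar I\le Cn$, and Equation 4 gives $\mathcal E\ge c/n$.

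**The worst display for aligned preferences:** Draw $z$ uniformly from the disc of radius $1/2$ about the origin. Given $z$, draw the $s_i$ independently with density $(1+z_1\cos s+z_2\sin s)/2\pi$, for which $I_0\le1$.

For a neuron with common preference $\phi$, each $\theta_i$ has density $(1+t\cos\theta)/\pi$, where $t=z_1\cos\phi+z_2\sin\phi$. Let $Y(t)=\mathbb E_ty\in[0,L]$. Differentiating the product density and integrating by parts,

$$
Y'(t)=\sum_i\mathbb E_t\frac{|\partial_iy|\sin\theta_i}{1+t\cos\theta_i}\ge\frac23\sum_i\mathbb E_t\big[|\partial_iy|\sin\theta_i\big].
$$

Put $K=\sup_{0<\theta<\pi}G(\theta)/\sin\theta$, which is finite because $f$ is $C^2$. By Equation 5, the neuron contributes at most $\frac32KY'(t)$ to the mean of $\operatorname{Tr}I$ given $z$.

The density of $t$ is at most $4/\pi$, and $Y'\ge0$ has integral at most $L$. The average contribution is therefore at most $6KL/\pi\le2KL$. Applying Equation 4 for each $z$, and then Jensen's inequality, gives

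$$
\sup_s\frac1N\mathbb E\big[|\hat s-s|^2\,\big|\,s\big]\ge\frac1{2+2KLn}.\tag{8}
$$

The prior did not depend on the population. Equation 8 thus also holds if the error at each display is first averaged over a random choice of aligned population.

### Unmixed populations

Give each stimulus $n$ unmixed neurons with evenly spaced preferences. Their population vector $n^{-1}\sum_kr_ke^{\mathrm i\phi_k}$ has mean $f_1e^{\mathrm is_i}+O(1/n)$, where $f_1=\pi^{-1}\int_0^\pi G(\theta)\sin\theta\,d\theta>0$. The responses have uniformly subexponential tails. By Bernstein's inequality, the angle $s_i^\circ$ of this vector satisfies

$$
\Pr(|s_i^\circ-s_i|>\eta)\le Ce^{-cn\eta^2}\qquad(\eta>0).\tag{9}
$$

In particular, the error is at most $C/n$ at every display.

### A max-pooling neuron

Fix an integer $Q\ge1$, positive numbers $\rho_1,\dots,\rho_Q$ with sum one, and $\Lambda>0$. Set $p=\Lambda/\sqrt N$, which we assume is at most $1/2$. Put $p_0=1-p$ and $p_q=p\rho_q$. With $\omega=(b-a)/Q$, define the ramps

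$$
g_0=0,\qquad g_q(x)=\min\{(x-a-(q-1)\omega)_+,\ \omega\}\quad(1\le q\le Q).
$$

Their slopes are $0$ or $1$, and $\sum_qg_q(x)=x-a$. Also define

$$
H=\sum_{q\ge1}\rho_q(e^{g_q}-1),\qquad \psi=\log(1+pH),\qquad T(x)=\sum_i(\psi(x_i)-\bar\psi),
$$

where $\bar\psi$ is the mean of $\psi\circ f$ over the circle.

The neuron has one branch for each $\mathbf q\in\{0,\dots,Q\}^N$:

$$
U(x)=\max_{\mathbf q}\Big[\Gamma_{\mathbf q}+\sum_i\big(\log p_{q_i}+g_{q_i}(x_i)\big)\Big]-N\bar\psi,\qquad M(x)=\operatorname{clip}_{[a,b]}\big(U(x)+\zeta\big).\tag{10}
$$

The biases $\Gamma_{\mathbf q}$ are standard Gumbel variables, with $\Pr(\Gamma_{\mathbf q}\le t)=\exp(-e^{-t})$, and $\zeta$ is standard Cauchy. The preferences consist of one uniform angle in the aligned case and $N$ uniform angles in the free case. All these variables are independent, within and across neurons. They are drawn once, and we call them the *wiring*. Every realization of Equation 10 is admissible.

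We use the Gumbel-max identity (see Yellott, 1977). For any probability vector $P$, the maximum of $\Gamma_{\mathbf q}+\log P(\mathbf q)$ is standard Gumbel, the maximizer has law $P$, and the two are independent. For fixed $x$, it follows that

$$
U(x)=T(x)+\Gamma,\qquad \Pr(\mathbf q\text{ wins at }x)=P_x(\mathbf q):=\prod_ip_{q_i}e^{g_{q_i}(x_i)-\psi(x_i)},\tag{11}
$$

where $\Gamma$ is standard Gumbel and independent of the winner. In particular, the coordinates of the winner are independent. Each equals $0$ with probability at least $c$, and takes each other value with probability between $cp$ and $Cp$.

### Responses to two displays

Fix inputs $x,x'$. Write $v=p|x'-x|^2$, $\eta=\max_i|x_i'-x_i|$, $\Delta=U(x')-U(x)$ and $\Delta_T=T(x')-T(x)$. Let $D(\mathbf q)=\sum_i[g_{q_i}(x_i')-g_{q_i}(x_i)]$. Denote its values on the winners at $x$ and at $x'$ by $D$ and $D'$. By the definition of a maximum and by Equation 11,

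$$
D\le\Delta\le D',\qquad \mathbb E\Delta=\Delta_T.\tag{12}
$$

**Upper bounds:** The summands $D_i$ of $D$ are independent, are bounded in size by $|x_i'-x_i|$, and are nonzero with probability at most $Cp$. Hence $D$ has variance at most $Cv$ and fourth central moment at most $Cv(v+\eta^2)$.

Equation 11 gives $\log\mathbb Ee^{D_i}=\psi(x_i')-\psi(x_i)$. Since $0\le\log\mathbb Ee^{D_i}-\mathbb ED_i\le C\operatorname{Var}D_i$, we get $|\mathbb ED-\Delta_T|\le Cv$. Exchanging $x$ and $x'$ gives the same three bounds for $D'$. For $v\le1$, Equation 12 now yields

$$
\mathbb E\Delta^2\le C(v+\Delta_T^2),\qquad \mathbb E\Delta^4\le C\big(v(v+\eta^2)+\Delta_T^4\big).\tag{13}
$$

As $M$ is bounded, $\mathbb E(M(x')-M(x))^2\le C(v+\Delta_T^2)$ holds for all $v$.

The effect of a change of winner is $W=\Delta-D\in[0,D'-D]$. For $v\le1$ we have $\mathbb EW\le Cv$ and $\mathbb EW^4\le Cv(v+\eta^2)$, because $\Delta_T$ cancels from the mean of $D'-D$. Hölder's inequality gives

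$$
\mathbb EW^2\le(\mathbb EW)^{2/3}(\mathbb EW^4)^{1/3}\le Cv(v+\eta^2)^{1/3}.\tag{14}
$$

**Lower bound:** Condition on the winner at $x$ and on $\Gamma=\gamma$. The other variables $\Gamma_{\mathbf q}+\log P_x(\mathbf q)$ are then independent, each conditioned to lie below $\gamma$. Such a variable also lies below $\gamma+t-D(\mathbf q)$ with probability $\exp[-e^{-\gamma}P_x(\mathbf q)(e^{D(\mathbf q)-t}-1)_+]$.

The event $\Delta\le t$ requires all these inequalities together with $D\le t$. When $D\le t$, the same expression evaluated at the winner equals one, so the product can be taken over all branches:

$$
\Pr(\Delta\le t\mid\Gamma=\gamma)=\Pr(D\le t)\exp\big[-e^{-\gamma}\,\mathbb E(e^{D-t}-1)_+\big].\tag{15}
$$

Take $\gamma\in[0,1]$ and distinguish two cases.

- If $\mathbb Ee^D>2e$, then $\Pr(\Delta>1\mid\gamma)\ge1-\exp(-1/e)$.
- Otherwise, $\Pr(\Delta\le t\mid\gamma)\ge\exp(-2e^2)\Pr(D\le t)$ for $-1\le t\le0$, and $\Pr(\Delta>t\mid\gamma)\ge\Pr(D>t)$ for $t>0$.

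In both cases $\mathbb E[\min(1,\Delta^2)\mid\gamma]\ge c\,\mathbb E\min(1,D^2)$.

Next, $\operatorname{Var}D_i\ge cp\sum_q(g_q(x_i')-g_q(x_i))^2\ge cp(x_i'-x_i)^2$. For $t=\min(1,1/(b-a))$ and an independent copy $D_i^*$ of $D_i$,

$$
|\mathbb Ee^{\mathrm itD_i}|^2=\mathbb E\cos\big(t(D_i-D_i^*)\big)\le1-c\operatorname{Var}D_i.
$$

Hence $2\,\mathbb E\min(1,D^2)\ge1-|\mathbb Ee^{\mathrm itD}|\ge1-e^{-cv}$.

Finally, when $\Gamma\in[0,1]$, the offset $\zeta$ places $U(x)+\zeta$ in the middle third of $[a,b]$ with probability at least $c/(1+T(x)^2)$. In that event $|M(x')-M(x)|\ge\min(|\Delta|,(b-a)/3)$. Combining these estimates,

$$
\mathbb E(M(x')-M(x))^2\ge\frac{c\min(1,v)}{1+T(x)^2}.\tag{16}
$$

**Averaging over preferences:** Let $x,x'$ be the inputs produced by displays $s,s'$, and put $u=s'-s$. Let $d^2(s,s')$ be the mean of $(M(x')-M(x))^2$ over the whole wiring, and let $\tau(s)=\mathbb E_\phi T(x)^2$.

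We always have $|x'-x|^2\le C|u|^2$. Bessel's inequality and $f_1>0$ give $\mathbb E_\phi|x'-x|^2\ge c|u|^2$. So $|x'-x|^2\ge c|u|^2/2$ with probability at least some constant $c'>0$. By Markov's inequality, $T(x)^2>2\tau/c'$ with probability at most $c'/2$. Equation 16 therefore implies, for both kinds of preferences,

$$
d^2(s,s')\ge\frac{c\min(1,p|u|^2)}{1+\tau(s)}.\tag{17}
$$

For free preferences, $\tau(s)\le CNp^2\le C$ at every display. For aligned preferences and uniform $s$, the same calculation gives $\mathbb E\tau\le C$. Changing one $s_i$ changes the $L^2(d\phi)$ norm $\sqrt\tau$ by at most $Cp$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of exceeding the mean by $t$ by $\exp(-2t^2/(NC^2p^2))$. Thus $\Pr(\tau>t)\le Ce^{-ct}$.

### Fisher information of the max-pooling neuron

Let $\mathbf q$ be the winner at the display $s$. Put $\xi_i=(g_{q_i}\circ f)'(s_i-\phi_i)$ and $A=\mathbf 1\{a<U(x)+\zeta<b\}$. Almost surely, $\nabla_s\mu=A\xi$. Given $x$, the slopes $g_{q_i}'(x_i)$ are independent Bernoulli variables with means $\psi'(x_i)$.

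Define $\chi(t)=\mathbb E[(J\mathbf 1_{(a,b)})(t+\Gamma+\zeta)]$. This function is positive, bounded and continuous, and $\int\chi=L$. By Equation 11, the neuron's mean information about one stimulus is

$$
j:=\mathbb E[AJ(\mu)\xi_1^2]=\mathbb E\big[\chi(T(x))\,\psi'(x_1)\,G(\theta_1)^2\big].\tag{18}
$$

Here the $\theta_i$ are independent and uniform. This holds at every display for free preferences, and for uniformly random displays with aligned preferences.

Let $\varsigma^2=\operatorname{Var}H(f(\theta))$. As $N\to\infty$, $T$ converges in law to $\mathcal N(0,\Lambda^2\varsigma^2)$, and its dependence on $\theta_1$ is $O(p)$. Integration by parts gives $\mathbb E[H'(f)G^2]=\mathbb E[H(f)G']$. Therefore

$$
\sqrt N\,j\longrightarrow\kappa_0:=\Lambda\,\mathbb E\chi\big(\mathcal N(0,\Lambda^2\varsigma^2)\big)\,\mathbb E[H(f)G']>0.\tag{19}
$$

**Choice of parameters:** We claim that $\kappa_0$ can be made arbitrarily close to $\kappa$. As $\Lambda\to\infty$, dominated convergence gives

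$$
\kappa_0\to\frac L{\sqrt{2\pi}}\cdot\frac{\mathbb E[H(f)G']}{\varsigma}.
$$

Since $\mathbb EG'=0$, the last ratio is unchanged by increasing affine transformations of $H$.

Write $h=\tilde h\circ f$, with $\tilde h$ bounded and non-decreasing. Choose $\rho_q$ proportional to $\tilde h(a+q\omega)-\tilde h(a+(q-1)\omega)+Q^{-2}$. An increasing affine image of $H$ then matches $\tilde h$ to within $1/Q$ at the knots and is monotone between them. As $Q\to\infty$ it converges to $\tilde h$ boundedly and almost everywhere, so the ratio tends to $\mathbb E[hG']/\sigma_f$.

On the set $\{G=\hat G\}$ we have $G'=h$ almost everywhere. On each complementary interval, $h$ is constant and $\int G'=\int h$. Thus $\mathbb E[hG']=\sigma_f^2$, which proves the claim.

### Asymptotic precision

The accuracy measure of Orhan and Ma is $1/(I^{-1})_{ii}$. It equals the squared distance from the $i$-th column of the noise-whitened Jacobian to the span of the other columns, and we use this as the definition when $I$ is singular. Let $\mathcal P$ be its average over $i$ and over uniform displays. Then $\mathcal P\le\bar I$.

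Take $m=nN$ max-pooling neurons with aligned preferences. Condition on the display and, for each neuron, on $\phi$, $\Gamma$, $\zeta$ and all coordinates of the winner except the $i$-th. This fixes the projector $\Pi$ onto the span of the other columns. The entries $F_k$ of column $i$ remain independent, with variances $AJ(\mu)G(\theta_i)^2\psi'(x_i)(1-\psi'(x_i))\le Cp$. Conditionally,

$$
\mathbb E|(\mathrm{Id}-\Pi)F|^2\ge\sum_k(1-\Pi_{kk})\operatorname{Var}F_k\ge\sum_k\operatorname{Var}F_k-Cp\operatorname{rank}\Pi.
$$

Removing the conditioning gives

$$
\mathbb E\,\mathcal P\ge(1-Cp)\,nNj-C\sqrt N.\tag{20}
$$

Some wiring does at least as well as this average. By Equations 6 and 19, the supremum of $\mathcal P$ is therefore asymptotic to $\kappa n\sqrt N$ as $n,N\to\infty$.

The same argument applies if Equation 10 is clipped to $[\min_ix_i,\max_ix_i]$. That rule is still admissible. The limit in Equation 19 is unchanged, because the endpoints tend to $a$ and $b$ in probability and $\zeta$ has a bounded density.

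**Limited-range correlations:** Let the noise be additive Gaussian with covariance $\sigma^2R$. Here $R=(1-c_0)\mathrm{Id}+c_0R^0$ and $R^0_{kl}=\exp(-|\phi_k-\phi_l|/L_c)$, where $\phi_k$ is the aligned preference of neuron $k$, and $0\le c_0<1$ and $L_c>0$ are fixed.

The $k$-th Fourier coefficient of this kernel is a positive multiple of $(1-(-1)^ke^{-\pi/L_c})/(k^2+L_c^{-2})$. So $R^0$ is positive semidefinite, and $\mathcal P\le nLB_N/(1-c_0)$.

Splitting the Fourier series at frequency $\sqrt m$ writes $R^0$ as a matrix of rank $O(\sqrt m)$ plus a positive semidefinite matrix of trace $O(\sqrt m)$. For fixed $\epsilon>0$, only $O(\sqrt m)$ eigenvalues of $R^0$ therefore exceed $\epsilon$. If $\Pi_0$ projects onto their eigenvectors, then $R^{-1}\succeq(\mathrm{Id}-\Pi_0)/(1-c_0+\epsilon)$. Adding these eigenvectors to the range of $\Pi$ costs $O(p\sqrt m)=o(n\sqrt N)$ in Equation 20. Letting $\epsilon\to0$ shows that the optimal constant is $\kappa/(1-c_0)$.

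**A single branch:** Take free preferences and $M(x)=\operatorname{clip}_{[a,b]}(\sum_i(x_i-\mathbb Ex_i)+\zeta)$, with $\zeta$ uniform on $[-C\sqrt N,C\sqrt N]$ for a large $C$. By Chebyshev's inequality, the neuron is unclipped with probability at least $c/\sqrt N$, given any one input. Given the inputs and offsets, the signs of the Jacobian entries are independent and symmetric. The projection argument then gives $\mathbb E\,\mathcal P\ge cn\sqrt N-CN$.

### A decoder that attains the optimal order

We sample from the square root of the likelihood, a device from Bayesian statistics (Walker and Hjort, 2001; Bhattacharya et al., 2019). Expectations now include the wiring. The display is fixed and arbitrary in the free case, and uniform in the aligned case.

Take $m$ max-pooling neurons with $mp\ge1$, and put $\delta=(mp)^{-1/2}$. Let $\mathcal B$ be a search region that does not depend on these neurons and contains $s+[-\delta,\delta]^N$. Let $\mathcal L(s')$ be the likelihood of $s'$ divided by that of $s$. Draw $\tilde s\in\mathcal B$ with density proportional to $\sqrt{\mathcal L}$. The unknown denominator cancels from this density. Define

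$$
X=-\log\Big[(2\delta)^{-N}\int_{\mathcal B}\sqrt{\mathcal L}\Big].
$$

**The normalizing factor:** Restrict the integral to the cube and apply Jensen's inequality. This gives $X\le\sum_kY_k$, where $-2Y_k$ is the log-likelihood ratio of neuron $k$ averaged over the cube. Given $s$, the $Y_k$ are independent. On the cube $v\le CpN\delta^2=CN/m$, so Equations 2 and 13 give

$$
|\mathbb E[Y_k\mid s]|+\mathbb E[Y_k^2\mid s]\le C\big(N/m+\beta(s)\big),
$$

where $\beta(s)$ is the mean of $\Delta_T^2$ over the cube and the preferences.

For a fixed displacement, $\Delta_T$ is a sum of $N$ independent centered terms of size at most $Cp\delta$. In the free case their randomness comes from the $\phi_i$. In the aligned case it comes from the $s_i$, given $\phi$. Thus $\mathbb E\beta^2\le C\delta^4$, and $\mathbb E(m\beta)^2\le C/p^2\le CN$. Separating $\sum_kY_k$ into its conditional mean and its fluctuation, we obtain

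$$
X\le CN+X_1,\qquad X_1\ge0,\quad \mathbb EX_1^2\le CN.
$$

**The sampled display:** By Equation 2 and the independence of the neurons, $\mathbb E[\sqrt{\mathcal L(s')}\mid s]\le\exp(-2c_1md^2(s,s'))$ for a constant $c_1>0$. With Equation 17, this gives

$$
\mathbb E\big[e^{c_1md^2(s,\tilde s)-X}\,\big|\,s\big]\le(2\delta)^{-N}\int e^{-c_1md^2(s,s')}ds'\le\big(C(1+\tau)\big)^{N/2}+\Big(\frac\pi\delta\Big)^Ne^{-c_2m/(1+\tau)}.
$$

The first term is a Gaussian integral over $p|u|^2\le1$, and the second bounds the rest of the torus. Call $s$ *regular* if

$$
c_2m/N\ge(1+\tau(s))\log(\pi/\delta).\tag{21}
$$

For regular $s$, the expectation is at most $\exp(CN\log(2+\tau))$. By Markov's inequality, $c_1md^2(s,\tilde s)-X-CN\log(2+\tau)$ then exceeds $t$ with probability at most $e^{-t}$. Combining this with the bound on $X$ and with Equation 17, we find for regular displays

$$
\min(1,p|\tilde s-s|^2)\le C(1+\tau)\Big(\frac Nm\log(2+\tau)+Z\Big),\qquad Z\ge0,\quad\mathbb EZ^2\le\frac{CN}{m^2}.\tag{22}
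$$

We set $Z=0$ on irregular displays.

**Aligned preferences:** Take $Q=1$, $\Lambda=1/2$, $m=nN$, and let $\mathcal B$ be the whole torus. Assume $N\ge2$ and $n\ge C_0\log^2N$. By increasing $C_0$, we can make $n/\log^2(nN)$ exceed any given constant.

Outside an event of probability $1/(nN)$, we have $1+\tau\le C\log(nN)$. Such displays are regular, and for them the part of the bound in Equation 22 that does not involve $Z$ is at most $1/2$. The event $p|\tilde s-s|^2\ge1$ then requires $Z\ge c/\log(nN)$, which has probability at most $C/(nN)$.

These two exceptional events contribute at most $C/(nN)$ to $\mathcal E$. Outside them, Equation 22, Cauchy–Schwarz and the tail bound on $\tau$ bound the expectation of $p|\tilde s-s|^2$ by $C/n$. Hence

$$
\mathcal E\le\frac C{npN}+\frac C{nN}\le\frac C{n\sqrt N}.\tag{23}
$$

Some fixed wiring does at least as well as this average.

**Free preferences:** Here $\tau\le C$, so the same argument gives Equation 23 whenever $N\ge2$ and $n\ge C_0\log N$.

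If $n<C_0\log N$, put $N'=\lfloor e^{n/C_0}/2\rfloor$. When $N'\ge2$, divide the stimuli into blocks of sizes between $N'$ and $2N'$, and apply Equation 23 to each block. This gives $\mathcal E\le Ce^{-cn}$. When $N'<2$, $n$ is bounded and that inequality is trivial.

### A decoder that attains the optimal constant

Let the preferences be free, let $N\to\infty$ with $n/\log N\to\infty$, and fix $Q$, $\rho$, $\Lambda$ and $0<\epsilon<1/4$. All estimates below are uniform in $s$. We use three disjoint subpopulations.

**Localization:** Give each stimulus $\lceil\epsilon n\rceil$ unmixed neurons, and set $\eta=(\log(nN)/n)^{1/4}$. Then $\eta\to0$ and $n\eta^2/\log(nN)\to\infty$. By Equation 9, all the errors $|s_i^\circ-s_i|$ are at most $\eta/2$, except with probability $O(1/(nN))$.

**Coarse estimate:** Apply the sampling decoder to $\lceil\epsilon n\rceil N$ max-pooling neurons, with $\mathcal B=s^\circ+[-\eta,\eta]^N$. Eventually $\delta\le\eta/2$ and every display is regular. Write $u=s-\tilde s$ and $V=p|u|^2$. By Equation 22 and Chebyshev's inequality, the event

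$$
\mathcal G=\{\max_i|u_i|\le2\eta,\ \ V\le n^{-1/2},\ \ \text{localization succeeds}\}
$$

satisfies $\Pr(\mathcal G^c)\le C/(nN)$ and $\mathbb E[V\mathbf 1_{\mathcal G}]\le C/n$.

**Correction:** The remaining $m_2=(1-2\epsilon+o(1))nN$ neurons are also max-pooling neurons. We use them for a one-step estimator in the manner of Le Cam (see van der Vaart, 1998). For each of them, evaluate $x$, $\mu$, $A$ and $\xi$ at $\tilde s$, and let $x'$ and $\mu'$ be the values at $s$. Set

$$
S=A\,\xi\,\ell_\mu(r),\qquad \hat s=\tilde s+\frac1{m_2j}\sum_kS_k.
$$

Condition on an outcome in $\mathcal G$. The $S_k$ are then independent and identically distributed.

Reflecting $\phi_i$ about $\tilde s_i$ preserves the law of the wiring, leaves $x$ unchanged, and reverses $\xi_i$ alone. Consequently,

$$
\mathbb E\xi=0,\qquad\mathbb E[\xi\xi^T]\preceq Cp\,\mathrm{Id},\qquad\mathbb E[AJ(\mu)\xi\xi^T]=j\,\mathrm{Id}.\tag{24}
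$$

The terms of $\Delta_T$ are independent, centered and bounded by $Cp|u_i|$. So $\mathbb E\Delta_T^2\le CpV$ and $\mathbb E\Delta_T^4\le Cp^2V^2$. Since $v\le CV$, Equation 13 gives $\mathbb E\Delta^2\le CV$ and $\mathbb E\Delta^4=o(V)$. By Cauchy–Schwarz, $\mathbb E|\Delta|^3=o(V)$.

We now replace $\mu'-\mu$ by $\xi\cdot u$ in three steps.

1. When $A=1$, $\mu'-\mu$ differs from $\Delta$ only if $U(x)+\zeta$ is within $|\Delta|$ of $a$ or $b$, and then by at most $|\Delta|$. The offset $\zeta$ is independent of $(U(x),\Delta)$ and has a bounded density. So $\mathbb E[A(\mu'-\mu-\Delta)^2]\le C\,\mathbb E|\Delta|^3=o(V)$.

2. By Equation 14, $\mathbb E(\Delta-D)^2=o(V)$.

3. The variable $D-\xi\cdot u$ has mean $\mathbb ED=O(V)$. It is a sum of independent terms, because the pairs $(\phi_i,q_i)$ are independent. Its variance is at most
$$
Cp\sum_{i,q}\int_0^{2\pi}\big[(g_q\circ f)(t+u_i)-(g_q\circ f)(t)-u_i(g_q\circ f)'(t)\big]^2dt.
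$$
Each $g_q\circ f$ is Lipschitz and $\max_i|u_i|\to0$, so this is $o(V)$ by dominated convergence.

By Equations 3 and 24, $\mathbb ES=ju+\mathbb E[A\xi\varrho]$, where $\varrho=J(\mu)(\mu'-\mu-\xi\cdot u)+O(\Delta^2)$. We have shown that $\mathbb E[A\varrho^2]=o(V)$. Taking the inner product with any unit vector and using Equation 24 gives

$$
|\mathbb ES-ju|^2=o(pV).
$$

The coordinates of $\xi$ are independent, bounded, and nonzero with probability at most $Cp$. Hence $\mathbb E|\xi|^4\le C(Np)^2$. Equation 3 and $j\ge cp$ then give

$$
\mathbb E|S|^2=Nj+O(Np\sqrt V)=(1+o(1))Nj.
$$

Adding the squared bias and the variance, the conditional error per stimulus is at most $o(V/(pN))+(1+o(1))/(m_2j)$. We average over $\mathcal G$, add $\pi^2\Pr(\mathcal G^c)$, and use Equation 19:

$$
\mathcal E\le\frac{1+o(1)}{(1-2\epsilon)\,\kappa_0\,n\sqrt N}.\tag{25}
$$

For uniform displays, some fixed wiring does at least as well. Since $\epsilon$ can be arbitrarily small and $\kappa_0$ arbitrarily close to $\kappa$, we conclude that $\limsup n\sqrt N\,\mathcal E_{\rm free}\le1/\kappa$.

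## Results

Throughout, tuning and noise are as in *The encoding model*, and all rules are admissible (Equation 1). The constants depend only on the tuning curve and the noise model.

### A limit for all excitatory mixing rules

**Theorem 1.** *For all $N,n\ge1$ and uniformly random displays, every population and every decoder satisfy*

$$
\mathcal E\ge\frac1{1+nLB_N}\ge\frac1{1+\tfrac12L\sigma_f\,n\sqrt N},
$$

*where $LB_N\sim\kappa\sqrt N$ as $N\to\infty$.*

This follows from Equations 4 and 6. A neuron can have all $N$ weights equal to one at a particular display. Non-negative weights cannot cancel, however, so a bounded response limits their average total effect to order $\sqrt N$. The constant $\kappa=L\sigma_f/\sqrt{2\pi}$ factors into a noise term and a tuning term. For Poisson noise, $L=\log(b/a)$.

### Optimal mixing reverses the set size effect

**Theorem 2.** *For uniformly random displays:*

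*(i) With aligned preferences, if $N\ge2$ and $n\ge C_0\log^2N$, then*

$$
\frac c{n\sqrt N}\le\mathcal E_{\rm al}\le\frac C{n\sqrt N}.
$$

*(ii) With free preferences, if $N\to\infty$ and $n/\log N\to\infty$, then*

$$
\mathcal E_{\rm free}=\frac{1+o(1)}{\kappa\,n\sqrt N}.
$$

*(iii) With free preferences, for all $N\ge2$ and $n\ge1$,*

$$
c\Big(e^{-Cn}+\frac1{n\sqrt N}\Big)\le\mathcal E_{\rm free}\le C\Big(e^{-cn}+\frac1{n\sqrt N}\Big).
$$

The upper bounds are Equation 23, the block construction that follows it, and Equation 25. The lower bounds are Theorem 1 and the bound for few neurons. Part (iii) shows that order $\log N$ neurons per stimulus are necessary, and with free preferences sufficient, for the full gain.

Equation 11 explains the mechanism. At a typical display, the winning branch passes on order $\sqrt N$ inputs with weight one. Yet the mean drive $T$ depends on each input only through a term of size $1/\sqrt N$. A fixed fraction of the neurons therefore stay within their response range, and each of these carries order $\sqrt N$ times the total Fisher information of an unmixed neuron. Different neurons pass on different inputs, which limits the overlap of derivative profiles that Orhan and Ma identified as the source of the harm.

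### Asymptotic precision and noise correlations

For the accuracy measure of Orhan and Ma, the exact constant is attained even with aligned preferences.

**Theorem 3.** *Let $\mathcal P$ be $1/(I^{-1})_{ii}$ averaged over $i$ and over uniform displays. As $n,N\to\infty$ at any relative rate, the supremum over aligned populations satisfies*

$$
\sup\mathcal P=(1+o(1))\,\kappa\,n\sqrt N.
$$

*This remains true if each mean response must lie between the smallest and largest of the neuron's single-stimulus responses. For additive Gaussian noise with correlations $c_0\exp(-|\phi_k-\phi_l|/L_c)$ between distinct neurons, where $0\le c_0<1$ and $L_c>0$ are fixed, it holds with $\kappa/(1-c_0)$ in place of $\kappa$.*

The proof is Equation 20 and the paragraphs that follow it. With free preferences and $n\ge C\sqrt N$, neurons that simply clip a sum of their inputs already reach $\mathcal P\ge cn\sqrt N$.

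### When mixing gains at most a constant factor

**Theorem 4.** *For all $N,n\ge1$, unmixed populations achieve error at most $C/n$ at every display. This order cannot be improved in either of the following cases.*

*(i) If all rules are homogeneous of degree one, then $\mathcal E\ge c/n$ for uniform displays, with aligned or free preferences.*

*(ii) If preferences are aligned, then for arbitrary admissible rules and any decoder, the supremum of the error over displays is at least $1/(2+2KLn)$. Here $K=\sup_{0<\theta<\pi}|f'(\theta)|/\sin\theta$.*

These statements follow from Equation 9, the bound for homogeneous rules, and Equation 8. Part (i) covers weighted averages, plain max-pooling, and the power means of Britten and Heuer (1999) with exponent at least one, unit gain and no offset. It allows any heterogeneity in weights and exponents across neurons.

Part (ii) holds even when the error at each display is averaged over random wiring. In contrast, Equation 25 holds in that sense at every display for free preferences. The difference arises when the objects tend to resemble one another. All inputs of an aligned neuron then rise and fall together, and this common change uses up its response range.

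## Discussion

Non-negative weights do not by themselves make stimulus mixing harmful. With the same number of neurons, the same response range and no steeper tuning, excitatory mixing can improve precision for uniformly random displays by a factor of order $\sqrt N$, and by no more. At the same time, Theorem 4 extends the advantage of segregation found by Orhan and Ma (2015) well beyond their linear model. Up to a constant factor, segregation is optimal among all homogeneous admissible rules, and it is minimax optimal among all admissible rules with aligned preferences.

The choice of display therefore matters when set size effects are attributed to mixing. The set size simulations of Orhan and Ma used identical stimuli. With aligned preferences, independent uniform displays and displays with an unknown common bias have different optimal exponents, so a scaling measured on one kind of display need not carry over to another.

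Our constructions establish what is possible and are not proposed as cortical circuits. The max-pooling neuron has $(Q+1)^N$ branches, and we do not give an efficient implementation of the sampling decoder. The lower bounds hold at every set size, but we have not shown that the gain appears at the small set sizes of working memory experiments. Correlated noise is treated only in Theorem 3, and suppressive interactions such as divisive normalization lie outside Equation 1.

Two questions remain. One is the exact constant for $\mathcal E_{\rm al}$. With aligned preferences the information can vary between displays, so Theorem 3 does not determine it. The other is how many branches a neuron needs to reach error of order $1/(n\sqrt N)$ when $n$ is only polylogarithmic in $N$.
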